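# Distributionally Robust Multi-Objective Bayesian Optimization: Optimal Regret and a Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive systems must often be tuned for several objectives while the distribution of a shared context may shift. For $K$ randomly scalarized objectives and a $\varphi$-divergence ball of fixed radius, the existing regret bound is $\tilde O(T^{(\nu+d)/(2\nu+d)})$ under a Matérn-$\nu$ prior with $d$ design variables. We improve it for $\nu>2$ and show that the optimal rate depends on the radius. Let $m=\min\{d,K-1\}$. For the KL and $\chi^2$ divergences we identify an explicit critical radius. Below it, posterior sampling has expected regret $\tilde O(T^{(2\nu-2+m)/(4\nu-4+m)})$, and this exponent is optimal when $K\le d$. Above it, and for every nontrivial TV or CVaR set, the optimal exponent is $(\nu+m)/(2\nu+m)$, and the same algorithm attains it.

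## 1 Introduction

Bayesian Optimization (BO) uses a Gaussian process (GP) to optimize a function from few noisy evaluations. Design problems often involve competing objectives, and also a context that the designer cannot control. Distributionally Robust Optimization (DRO) protects against a shift in the context distribution by scoring each design under the worst distribution in an uncertainty set.

The paper *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives*, cited below as DRMOBO, combines these features. Its Theorem 1 bounds the regret of an upper confidence bound (UCB) rule by $\tilde O\big(M(T\sum_i\gamma_T^i)^{1/2}\big)$. Here $M$ bounds the density ratios in the uncertainty set, and $\gamma_T^i$ is the maximum information gain of objective $i$. This bound pays for learning the objectives on the whole domain, and its exponent is the same for every divergence.

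In this paper, we determine how the divergence and the radius affect that exponent. Our contributions are as follows:

- We identify a critical radius: the smallest one at which the adversary can concentrate on $d+1$ contexts. Below it, we improve the existing bound by a power of $T$ for every $d$ and $K$.
- We prove that the new exponent is optimal among all algorithms when $K\le d$.
- We determine the optimal exponent above the critical radius, and for TV and CVaR. It is strictly larger whenever $K\ge2$, so the transition occurs only with multiple objectives.

### 1.1 Related Work

Kirschner et al. (2020) and Husain et al. (2023) study single-objective distributionally robust BO, and Nguyen et al. (2020) use posterior sampling with a $\chi^2$ ball. Inatsu et al. (2024) and Inatsu (2025) treat general robustness measures. Paria et al. (2020) analyze random scalarization with UCB and with posterior sampling. These analyses use the information gain of the whole domain. For Matérn kernels and finitely many contexts, it is $\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025).

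For one objective without robustness, localization does better. Following Scarlett (2018), Iwazaki (2025) and Takeno & Iwazaki (2026) obtain $\tilde O(\sqrt T)$ regret with high probability. Zheng (2026) obtains it in expectation by counting near-optimal cells, and also discusses a bound of Ota on the diameter of near-maximizer sets. Our Lemmas 2 and 3 are counterparts of these two estimates for a family of max–min problems.

Localization alone gives only the larger of our two exponents. For the smaller one, we measure information about *differences* of values. Designing for differences is familiar from best-arm identification (Soare et al., 2014), and Abeille et al. (2025) show that curvature helps randomized exploration in linear bandits.

| Method | Robustness | Objective | Exponent of $T$ | Matching lower bound |
|---|---|---|---|---|
| Zheng (2026) | None | Single | $1/2$ | ✓ |
| Paria et al. (2020) | None | Multiple | $\frac{\nu+d}{2\nu+d}$ | ✗ |
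| DRMOBO | $\varphi$-divergence | Multiple | $\frac{\nu+d}{2\nu+d}$ | ✗ |
| **This paper** | Subcritical, or none | Multiple | $\frac{2\nu-2+m}{4\nu-4+m}$ | ✓ for $K\le d$ |
| **This paper** | Supercritical | Multiple | $\frac{\nu+m}{2\nu+m}$ | ✓ |

Table 1: Regret exponents under Matérn priors with $\nu>2$, where $m=\min\{d,K-1\}$.

## 2 Preliminaries

### 2.1 Gaussian Process

The objectives $f_i\sim GP(0,k_i)$, $i\in[K]$, are independent functions of a design $x\in\mathcal X$ and a context $c\in\mathcal C$. We write $f=(f_1,\dots,f_K)$ and $n=|\mathcal C|$.

In round $t$, a weight $s_t$ is drawn uniformly from the simplex $\Lambda\subset\mathbb R^K$, and the learner selects $x_t$. A context $c_t\sim P$ is then drawn. The learner observes $c_t$ and all values $f_i(x_t,c_t)$, each with $\mathcal N(0,\sigma_f^2)$ noise, where $\sigma_f>0$. The weights, contexts, noise variables and $f$ are mutually independent.

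### 2.2 Distributionally Robust Optimization

We identify distributions on $\mathcal C$ with vectors in $\mathbb R^n$. For a convex, lower semicontinuous $\varphi$ with $\varphi(1)=0$, let
$$D_\varphi(q)=\sum_cP_c\,\varphi(q_c/P_c),\qquad \mathcal U=\{q:D_\varphi(q)\le\varepsilon\},\qquad \rho(v)=\min_{q\in\mathcal U}q\cdot v .$$
Note that $\rho(v+b\mathbf 1)=\rho(v)+b$. Write $f_s(x)=(\sum_is_if_i(x,c))_{c\in\mathcal C}$ and $F_s(x)=\rho(f_s(x))$. For positive weights, maximizers of $F_s$ are robust efficient (Ehrgott et al., 2014). The regret is that of DRMOBO:
$$r_t=\max_{x\in\mathcal X}F_{s_t}(x)-F_{s_t}(x_t),\qquad R_T=\sum_{t\le T}r_t .$$

## 3 Distributionally Robust Multi-Objective Posterior Sampling

Call $\varphi$ *curved* if it is finite and continuous on $[0,\infty)$, smooth on $(0,\infty)$, and $\inf_{(0,b]}\varphi''>0$ for every $b>0$.

Among distributions supported on $J\subseteq\mathcal C$, Jensen's inequality shows that $P(\cdot\mid J)$ minimizes $D_\varphi$. The minimum is $p\varphi(1/p)+(1-p)\varphi(0)$ with $p=P(J)$, and it is nonincreasing in $p$ by convexity. Let $p_*$ be the total mass of the $\min\{n,d+1\}$ most likely contexts. The *critical radius* is
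$$\varepsilon_*=\min\{D_\varphi(q):|\operatorname{supp}q|\le d+1\}=p_*\varphi(1/p_*)+(1-p_*)\varphi(0).$$

**Definition 1.** The set $\mathcal U$ is *subcritical* if $\mathcal U=\{P\}$, or if $\varphi$ is curved and $0<\varepsilon<\varepsilon_*$. It is *supercritical* if it has more than one point and either it is a polytope, or $\varphi$ is curved and $\varepsilon>\varepsilon_*$.

**Example 1** (KL-divergence). The function $\varphi(a)=a\log a-a+1$ is curved, and $\varepsilon_*=\log(1/p_*)$.

**Example 2** (Cressie–Read family). The members of order $1<k\le2$ are curved. For the $\chi^2$ case $\varphi(a)=(a-1)^2/2$, we get $\varepsilon_*=(1-p_*)/(2p_*)$.

**Example 3** (TV and CVaR). These sets are polytopes, so they are supercritical unless they equal $\{P\}$.

Algorithm 1 replaces the confidence bound of DRMOBO by a posterior sample. The dual formulas used there for evaluating $\rho$ apply unchanged.

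---

**Algorithm 1** Robust posterior sampling

For $t=1,2,\dots$:

1. Observe $s_t$ and draw $\tilde f$ from the current posterior.
2. Select $x_t\in\arg\max_{x\in\mathcal X}\rho(\tilde f_{s_t}(x))$.
3. Observe $c_t$ and the $K$ noisy values, and update the posterior.

---

All ties are broken by fixed measurable rules.

## 4 Theoretical Results

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The set $\mathcal C\subset\mathbb R^{d'}$ is finite, and $p_{\min}=\min_cP_c>0$.

**Assumption 2.** Each $k_i$ is a Matérn kernel on $\mathbb R^{d+d'}$ of smoothness $\nu>2$. Its spectral density is thus of order $(1+|\omega|^2)^{-\nu-(d+d')/2}$.

The letter $C$ denotes constants that may depend on all problem data, but not on $T$ or on the algorithm. Put $\ell=\log(eT)$, and write $a\lesssim b$ for $a\le C\ell^Cb$. Define
$$m=\min\{d,K-1\},\qquad \theta_-=\frac{2\nu-2+m}{4\nu-4+m},\qquad\theta_+=\frac{\nu+m}{2\nu+m}.$$

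**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies:*

*(a) $\mathbb ER_T\lesssim T^{\theta_+}$ for every $\mathcal U$;*

*(b) $\mathbb ER_T\lesssim T^{\theta_-}$ if $\mathcal U$ is subcritical.*

**Theorem 2.** *Under Assumptions 1 and 2, suppose that either*

*(a) $\mathcal U$ is supercritical and $\theta=\theta_+$, or*

*(b) $\mathcal U$ is subcritical, $K\le d$ and $\theta<\theta_-$.*

*Then there is a constant $C$, which may depend on $\theta$, such that every algorithm satisfies*
$$\Pr(R_T\ge T^\theta/C)\ge1/C\qquad\text{for all }T\ge C.$$
*This holds even if the algorithm may choose the contexts.*

For $K\ge2$ we have $\theta_-<\theta_+\le(\nu+d)/(2\nu+d)$. As an example, take $\nu=5/2$, $d=5$, $K=2$ and 100 equiprobable contexts. DRMOBO gives the exponent $3/4$. For $\chi^2$ balls, the optimal exponent is $4/7$ below radius $47/6$ and $7/12$ above it.

By Markov's inequality, the bounds of Theorem 1 hold with probability $1-\delta$ at the cost of a factor $1/\delta$. The bound of DRMOBO is logarithmic in $1/\delta$ and covers more kernels. Our improvement concerns the power of $T$.

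*Proof Sketch.* Complete proofs are in Appendices A–C. Let $\mathcal H$ be the direct sum of the reproducing kernel Hilbert spaces of the $k_i$, and let $\kappa_i(x,c)\in\mathcal H$ represent $\phi\mapsto\phi_i(x,c)$. A *contrast* is the representer $\psi\in\mathcal H$ of a functional
$$\phi\mapsto q'\cdot\phi_s(x')-q\cdot\phi_s(x),\qquad s\in\Lambda,\quad q,q'\in\mathcal U.$$
Its endpoints are $x,x'$, and its length is $|x-x'|+|q-q'|$. Let $N(S,w)$ count the closed cubes of the grid $w\mathbb Z^d$ that meet $S$.

We bound the regret by a contrast between two posterior samples. Short contrasts can be approximated more accurately than single evaluations.

**Lemma 1.** *For $S\subseteq\mathcal X$ and $0<w\le1$, there is a subspace $\mathcal H_0\subset\mathcal H$ of dimension at most $CN(S,w)$ with two properties. Each $\kappa_i(x,c)$ with $x\in S$ is within $Cw^\nu$ of $\mathcal H_0$. Each contrast of length $h$ with endpoints in $S$ is within $Cw^{\nu-1}\min\{h,w\}$ of $\mathcal H_0$.*

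The relevant endpoints lie in the set
$$S_\lambda(f)=\{x\in\mathcal X:\max F_s-F_s(x)\le\lambda\text{ for some }s\in\Lambda\}.$$

**Lemma 2.** *For every $\mathcal U$ and $0<w\le1$, we have $\mathbb EN(S_{w^2}(f),w)\le Cw^{-m}$.*

In the subcritical case, the relevant contrasts are usually short. Define
$$\mathcal A_{s,\lambda}(f)=\{(x,q)\in\mathcal X\times\mathcal U:\ \max F_s-F_s(x)\le\lambda,\ \ q\cdot f_s(x)-F_s(x)\le\lambda\},$$
and measure its diameter in the metric $|x-x'|+|q-q'|$.

**Lemma 3.** *If $\mathcal U$ is subcritical, then uniformly in $s\in\Lambda$ and $\lambda,h>0$,*
$$\Pr(\operatorname{diam}\mathcal A_{s,\lambda}(f)>h)\lesssim\lambda/h^2+T^{-4}.$$

The algorithm never observes a contrast. However, both endpoints have the law of the played design, so the actual data are nearly as informative as observed contrasts would be. A determinant argument then gives Theorem 1.

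For Theorem 2, we bound a posterior variance from below. It is the variance of a difference across contexts in case (a), and of a derivative transverse to the efficient set in case (b). □

## 5 Conclusion

Under Matérn priors with $\nu>2$ and $2\le K\le d$, the optimal regret exponent for KL and $\chi^2$ uncertainty jumps at an explicit radius. Posterior sampling attains it on both sides. We have not determined the optimal exponent at a positive critical radius, for subcritical sets with $K>d$, or for general Cressie–Read balls of order above 2. The upper bounds of Theorem 1 still apply in those cases. Kernels with $\nu\le2$ are not treated.

## References

- *Distributionally Robust Bayesian Optimization: From Single to Multiple Objectives.* Manuscript (DRMOBO).
- Abeille, Janz, Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.
- Bogachev. *Gaussian Measures.* AMS, 1998.
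- Da Costa, Pförtner, Da Costa, Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv, 2023.
- Ehrgott, Ide, Schöbel. Minmax robustness for multi-objective optimization problems. EJOR, 2014.
- Husain, Nguyen, van den Hengel. Distributionally robust Bayesian optimization with φ-divergences. NeurIPS, 2023.
- Inatsu. Bayesian optimization of robustness measures under input uncertainty. TMLR, 2025.
- Inatsu, Takeno, Hanada, Iwata, Takeuchi. Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. AISTATS, 2024.
- Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
- Janz, Burt, González. Bandit optimisation of functions in the Matérn kernel RKHS. AISTATS, 2020.
- Kirschner, Bogunovic, Jegelka, Krause. Distributionally robust Bayesian optimization. AISTATS, 2020.
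- Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
- Nguyen, Gupta, Ha, Rana, Venkatesh. Distributionally robust Bayesian quadrature optimization. AISTATS, 2020.
- Paria, Kandasamy, Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. UAI proceedings, 2020.
- Rusmevichientong, Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
- Russo, Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.
- Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
- Soare, Lazaric, Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
- Takeno, Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Vakili, Khezeli, Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
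- Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Standard Facts

Fix a cube $\mathcal Q\supset\mathcal X$, and let $\|f\|=\max_{i,c}\|f_i(\cdot,c)\|_{C^2(\mathcal Q)}$. See Bogachev (1998) for the Gaussian measure facts below, and Da Costa et al. (2023) for path regularity.

**(G1)** The paths lie in the Hölder space $C^{\nu'}(\mathcal Q)$ for every $\nu'<\nu$. Every $C^{\nu'}$ ball centered at an element of $\mathcal H$ has positive probability. By Fernique's theorem, $\|f\|$ has Gaussian tails. We fix $L=C\sqrt\ell\ge1$ with $\Pr(\|f\|>L)\le T^{-4}$.

**(G2)** Each summand of $\mathcal H$ is the Sobolev space of order $\nu+(d+d')/2$, with an equivalent norm. Let $\chi$ be smooth and supported in the unit ball. By Fourier scaling, $\chi((\cdot-z)/w)$ has norm at most $Cw^{-\nu}$ for $w\le1$. The constant depends only on bounds for finitely many derivatives of $\chi$.

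**(G3)** For each $l\le d$, some element of $\mathcal H$ has all components equal to $x_l$ on $\mathcal Q\times\mathcal C$. Orthogonal decomposition of the prior along these $d$ elements gives
$$f_i(x,c)=g_i(x,c)+a\cdot x,$$
where $a$ is a nondegenerate Gaussian vector independent of $g$.

**(G4)** Put $O_j=\sum_i\kappa_i(x_j,c_j)^{\otimes2}$ and $V_t=I+\sigma_f^{-2}\sum_{j<t}O_j$. Consider a linear combination of values and first derivatives of $f$, with representer $y\in\mathcal H$. Its posterior before round $t$ is Gaussian, with variance
$$\|y\|_{V_t^{-1}}^2\ge\frac{\langle y,\phi\rangle^2}{\|\phi\|_{\mathcal H}^2+\sigma_f^{-2}\sum_{j<t}|\phi(x_j,c_j)|^2}\qquad(0\ne\phi\in\mathcal H).\tag{1}$$
The inequality is Cauchy–Schwarz. Conditioning also on $f(x_t,\cdot)$ subtracts from $y$ a combination of the $\kappa_i(x_t,c)$. The lower bound therefore persists for every $\phi$ with $\phi(x_t,\cdot)=0$.

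## B Upper Bounds

### B.1 Proof of Lemma 1

Identify $\kappa_i(x,c)$ with $e^{\mathrm i\omega\cdot(x,c)}$ in $L^2(\varsigma_i)$, where $\varsigma_i$ is the spectral measure of $k_i$. Let $p=\lfloor\nu\rfloor+1$.

For each grid cube meeting $S$, and each $i,c$, expand $x\mapsto e^{\mathrm i\omega\cdot(x,c)}1\{|\omega|\le1/w\}$ about the center of the cube. Let $\mathcal H_0$ be spanned by all Taylor coefficients of order below $p$. Its dimension is at most $CN(S,w)$.

Let $x$ be within $w$ of such a cube. An $x$-derivative of $\kappa_i(x,c)$ of order $j\in\{0,1\}$ has squared distance from $\mathcal H_0$ at most
$$C\int_{|\omega|\le1/w}w^{2(p-j)}|\omega|^{2p}\,d\varsigma_i+\int_{|\omega|>1/w}|\omega|^{2j}\,d\varsigma_i\le Cw^{2(\nu-j)}.$$
The case $j=0$ proves the first property, and the second when $h\ge w$. When $h<w$, integrate the case $j=1$ along $[x,x']$. The contrast is then within $C|x-x'|w^{\nu-1}+C|q-q'|w^\nu$ of $\mathcal H_0$. □

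### B.2 Proof of Lemma 2

The bound $Cw^{-d}$ is trivial, so we prove the bound $Cw^{-(K-1)}$. The argument uses the parametrization of monotone graphs due to Minty (1962).

Fix $g$ in (G3), and consider tilts with $|a|\le R$, where $R\ge1$. Parametrize $s$ by its first $K-1$ coordinates. Put $z=(s,x)$ and $G_q(z)=q\cdot g_s(x)$. Choose $H=C(R+\|g\|)\ge R$ to bound the gradients and Hessians of all $G_q$.

Call $(z,a,q)$ *stationary* if $q$ minimizes $G_q(z)$ over $\mathcal U$ and
$$(\nabla_xG_q(z)+a)\cdot(x'-x)\le0\qquad\text{for all }x'\in\mathcal X.$$
For such a triple, put $y=(-\nabla_sG_q(z),a)$ and define its label $\pi=2z+y/H$. Two stationary triples satisfy
$$G_{q'}(z')\le G_q(z')\le G_q(z)-y\cdot(z'-z)+\tfrac H2|z-z'|^2 .$$
Adding the symmetric inequality gives $(y-y')\cdot(z-z')\ge-H|z-z'|^2$. Hence $(\pi-\pi')\cdot(z-z')\ge|z-z'|^2$, and so
$$|z-z'|\le|\pi-\pi'|,\qquad|y-y'|\le3H|\pi-\pi'|.\tag{2}$$

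Now let $x$ be $w^2$-optimal for the weight $s$ under the tilt $a$. The function
$$(x',q)\mapsto G_q(s,x')+a\cdot x'-H|x'-x|^2$$
is concave in $x'$ and linear in $q$. It therefore has a saddle point $(\hat x,\hat q)$ on $\mathcal X\times\mathcal U$. Near-optimality of $x$ gives $H|\hat x-x|^2\le w^2$, so $|\hat x-x|\le w$. The triple
$$\big((s,\hat x),\ a-2H(\hat x-x),\ \hat q\big)$$
is stationary, and its label lies in a ball of radius $C$ in $\mathbb R^{K-1+d}$.

Partition this ball into at most $Cw^{-(K-1+d)}$ pieces of diameter at most $w$. By (2), two pairs $(x,a)$ and $(x',a')$ with labels in the same piece satisfy $|x-x'|\le3w$ and $|a-a'|\le7Hw$. Each piece thus accounts for at most $C$ grid cubes, and only for a set of tilts of volume at most $C(Hw)^d$. Consequently,
$$\int_{|a|\le R}N(S_{w^2}(f),w)\,da\le C(R+\|g\|)^dw^{-(K-1)}.$$
The density of $a$ on the shell $R-1\le|a|\le R$ is at most $Ce^{-(R-1)^2/C}$. Summing over integers $R$ and using $\mathbb E\|g\|^d<\infty$ completes the proof. □

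### B.3 Proof of Lemma 3

**Step 1: the designs.** Let $D$ be the diameter of the set of $\lambda$-maximizers of $F_s$. Given $g$, the function $\Psi(a)=\max_x\{\rho(g_s(x))+a\cdot x\}$ is convex and $C$-Lipschitz. Its second difference
$$\Psi(a+b\mathbf e_l)+\Psi(a-b\mathbf e_l)-2\Psi(a)$$
is nonnegative, and its integral over $a_l\in\mathbb R$ is at most $Cb^2$. The conditional density of $a_l$ given the other coordinates is bounded. The second difference therefore has expectation at most $Cb^2$.

If two $\lambda$-maximizers differ by at least $u$ in coordinate $l$, this second difference is at least $bu-2\lambda$. Taking $b=3\lambda/u$, Markov's inequality bounds the probability of this event by $C\lambda/u^2$. A union bound over $l$ gives
$$\Pr(\lambda+D^2\ge y\mid g)\le C\lambda/y\qquad(y>0).\tag{3}$$
This settles the case $\mathcal U=\{P\}$. From now on, $\varphi$ is curved and $0<\varepsilon<\varepsilon_*$.

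**Step 2: the distributions.** On the simplex, $D_\varphi$ is $\mu$-strongly convex and takes values in $[0,\bar D]$, for some constants $\mu,\bar D>0$.

Let $q^*$ attain $\rho(v)$ and let $q\in\mathcal U$. Their midpoint has divergence at most $\varepsilon-\mu|q-q^*|^2/8$. Mix it with a point mass at a smallest coordinate of $v$, giving the point mass the weight $\mu|q-q^*|^2/(8\bar D)\le1$. The mixture remains in $\mathcal U$, so its value is at least $\rho(v)$. Rearranging gives
$$q\cdot v-\rho(v)\ge C^{-1}\big(\rho(v)-\min_cv_c\big)|q-q^*|^2.\tag{4}$$

Define
$$Z=\min\Big\{1,\ \min_{x\in\mathcal X}\big[F_s(x)-\min_cf_s(x)_c\big]\Big\}.$$
The tilt cancels in this expression, so $Z$ depends only on $g$.

Suppose $\|f\|\le L$, and take $(x,q),(x',q')\in\mathcal A_{s,\lambda}(f)$. Let $\bar q$ be a worst-case distribution at $\bar x=(x+x')/2$. Then
$$\bar q\cdot f_s(x)+\bar q\cdot f_s(x')\le2F_s(\bar x)+CLD^2\le F_s(x)+F_s(x')+2\lambda+CLD^2 .$$
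Thus $\bar q$ is within $2\lambda+CLD^2$ of the worst case at both $x$ and $x'$. Apply (4) to $q,\bar q$ at $x$, and to $q',\bar q$ at $x'$. The triangle inequality gives
$$(\operatorname{diam}\mathcal A_{s,\lambda}(f))^2\le CL(\lambda+D^2)/Z.\tag{5}$$

**Step 3: the role of $\varepsilon_*$.** Every $q\in\mathcal U$ has at least $d+2$ positive coordinates. By compactness, its $(d+2)$-th largest coordinate is at least $1/C$. If $Z\le z<1$, there is therefore an $x$ at which $d+2$ coordinates of $f_s(x)$ agree to within $Cz$. When $\|f\|\le L$, they agree to within $CLz$ at a point of a fixed $z$-net of size at most $Cz^{-d}$.

The covariance of $f_s(x)$ is at least $I/C$, because the kernels are stationary and strictly positive definite and $|s|^2\ge1/K$. The $d+1$ differences involved thus have a bounded joint density. Hence
$$\Pr(Z\le z)\le Cz^{-d}(Lz)^{d+1}+T^{-4}\lesssim z\qquad(T^{-4}\le z\le1).$$
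A dyadic sum gives $\mathbb E[Z^{-1};Z>T^{-4}]\lesssim1$. By (3) and (5), the probability in the lemma is at most
$$T^{-4}+\Pr(Z\le T^{-4})+CL\lambda h^{-2}\,\mathbb E[Z^{-1};Z>T^{-4}]\lesssim T^{-4}+\lambda/h^2 .\qquad\square$$

### B.4 Proof of Theorem 1

We may assume that $T$ is large.

**Step 1: three exchangeable samples.** We extend the probability-matching argument of Russo & Van Roy (2014). In round $t$, let $f^0=f$, let $f^1$ be the algorithm's sample, and let $f^2$ be a further independent posterior sample, used only in the analysis. Let $\mathcal F_{t-1}$ contain the past data and all past samples. Given $\mathcal F_{t-1}$ and $s=s_t$, the three functions are i.i.d. Each has the prior as its marginal law and is independent of $s_t$.

For $a,b\in\{0,1,2\}$, let $x^a$ maximize $F^a=\rho(f^a_s(\cdot))$, and let $q^{ab}$ attain $\rho(f^a_s(x^b))$. Define the symmetric quantity
$$\Gamma^{ab}=q^{ab}\cdot(f^b_s-f^a_s)(x^b)-q^{ba}\cdot(f^b_s-f^a_s)(x^a).$$
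It is a sum of four nonnegative terms:
$$\begin{aligned}\Gamma^{ab}={}&[F^a(x^a)-F^a(x^b)]+[q^{ba}\cdot f^a_s(x^a)-F^a(x^a)]\\&+[F^b(x^b)-F^b(x^a)]+[q^{ab}\cdot f^b_s(x^b)-F^b(x^b)].\end{aligned}\tag{6}$$
Put $\Gamma_t=\Gamma^{12}$ and $\mathcal M_t=\{\Gamma^{12}\ge\max(\Gamma^{01},\Gamma^{02})\}$. Since $r_t\le\Gamma^{01}$, exchangeability gives
$$\mathbb Er_t\le\mathbb E\max_{a<b}\Gamma^{ab}\le3\,\mathbb E[\Gamma_t;\mathcal M_t].\tag{7}$$

By definition, $\Gamma_t$ is a contrast $\psi_t$ applied to $f^2-f^1$. Let $h_t$ be its length. Identity (6) yields two facts:

- (i) On $\mathcal M_t$, both endpoints of $\psi_t$ lie in $S_{\Gamma_t}(f)$.
- (ii) Both $(x^1,q^{21})$ and $(x^2,q^{12})$ lie in $\mathcal A_{s_t,\Gamma_t}(f^1)$, so $h_t$ is at most the diameter of that set.

**Step 2: confidence.** Given $\mathcal F_{t-1}$ and $s_t$, a fixed contrast $\psi$ applied to $f^2-f^1$ is centered Gaussian with variance $2\|\psi\|^2_{V_t^{-1}}$. Take a union bound over $t\le T$ and a $1/T$-net of the parameters $(x,x',q,q')$. The representer is $C$-Lipschitz in these parameters, and its value is $CL$-Lipschitz when $\|f^1\|,\|f^2\|\le L$. Thus, with probability at least $1-CT^{-2}$, for all $t\le T$,
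$$\Gamma_t\le4L,\qquad\Gamma_t\le C\sqrt\ell\,\big(\|\psi_t\|_{V_t^{-1}}+T^{-1}\big).\tag{8}$$

**Step 3: the data dominate the contrasts.** We claim that, with probability at least $1-T^{-2}$,
$$I+\sum_{j<t}\psi_j^{\otimes2}\preceq C\ell\,V_t\qquad\text{for all }t\le T.\tag{9}$$
For $\phi\in\mathcal H$, we have
$$\langle\psi_t,\phi\rangle^2\le\frac2{p_{\min}}\sum_{b=1,2}\sum_cP_c|\phi(x^b,c)|^2 .$$
Both $x^1$ and $x^2$ have the conditional law of $x_t$. Therefore
$$\mathbb E[\psi_t^{\otimes2}\mid\mathcal F_{t-1}]\preceq\frac4{p_{\min}}\mathbb E[O_t\mid\mathcal F_{t-1}].$$

Let $\Pi$ project onto the subspace given by Lemma 1 for $S=\mathcal X$ and $w=1/T$. Its dimension is at most $CT^d$. On this subspace, put $A_t=\Pi\psi_t^{\otimes2}\Pi$ and $B_t=(8/p_{\min})\Pi O_t\Pi$. Both lie between $0$ and $bI$ for some constant $b$.

For $Y_t=(A_t-B_t)/(6b)$, the inequality $(A_t-B_t)^2\preceq2b(A_t+B_t)$ gives
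$$e^{Y_t}\preceq I+Y_t+Y_t^2\preceq I+\frac{2A_t-B_t}{9b}.$$
Hence $\mathbb E[e^{Y_t}\mid\mathcal F_{t-1}]\preceq I$.

Lieb's inequality states that $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$ for a fixed symmetric $H$ and a random symmetric $Y$ (Tropp, 2012, Corollary 3.3). So $\operatorname{tr}\exp(\sum_{j\le t}Y_j)$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-T^{-2}$,
$$\sum_{j<t}A_j\preceq\sum_{j<t}B_j+C\ell I\qquad\text{for all }t\le T.$$
Replacing $\Pi\phi$ by $\phi$ changes each contrast and each evaluation by at most $CT^{-\nu}\|\phi\|_{\mathcal H}$. This proves (9).

Let $\mathcal E$ be the event that (8) and (9) hold. Since $\mathbb E\Gamma_t^2\le C$, Cauchy–Schwarz gives $\sum_t\mathbb E[\Gamma_t;\mathcal E^c]\le C$.

**Step 4: counting rounds.** This step applies to contrasts the partitioning and finite-rank arguments of Janz et al. (2020) and Vakili et al. (2021). Fix $\tau\in[0,1]$ and $\lambda\in[2T^{-1/2},8L]$. Define
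$$\mathcal I_\lambda=\{t\le T:\ \mathcal M_t\text{ holds},\ \lambda/2<\Gamma_t\le\lambda,\ \tau h_t\le\lambda\},$$
$$w_0=\min\big\{1,\max(\lambda^{1/\nu},\tau^{1/(\nu-1)})\big\}.$$
Every $t\in\mathcal I_\lambda$ satisfies $w_0^{\nu-1}\min\{h_t,w_0\}\le\lambda$.

Apply Lemma 1 to $S_\lambda(f)$ with $w=w_0/(B\ell)$, where $B\ge1$ is a constant chosen below. By (i), each $\psi_t$ with $t\in\mathcal I_\lambda$ is within $C\lambda/(B\ell)$ of the resulting $\mathcal H_0$.

Let $\mathbf G$ be the Gram matrix of these contrasts, and put $W_t=I+\sum_{j\in\mathcal I_\lambda,\,j<t}\psi_j^{\otimes2}$. On $\mathcal E$, (8) and (9) give $\|\psi_t\|^2_{W_t^{-1}}\ge\lambda^2/(C\ell^2)$ for $t\in\mathcal I_\lambda$. Therefore
$$\frac{|\mathcal I_\lambda|\lambda^2}{C\ell^2}\le\sum_{t\in\mathcal I_\lambda}\log\big(1+\|\psi_t\|^2_{W_t^{-1}}\big)=\log\det(I+\mathbf G).$$
Split $\mathbf G=\mathbf G_0+\mathbf G_1$ according to $\mathcal H_0$ and its orthogonal complement. Then
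$$\log\det(I+\mathbf G)\le\log\det(I+\mathbf G_0)+\operatorname{tr}\mathbf G_1\le C\ell\,N(S_\lambda(f),w)+\frac{C|\mathcal I_\lambda|\lambda^2}{B^2\ell^2}.$$
For large $B$, the last term is absorbed by the lower bound.

Also, $N(S,w)\le C(B\ell)^dN(S,w_0)$ for every set $S$. Either $w_0=1$, in which case $N(S,w_0)\le C$, or $\lambda\le w_0^\nu\le w_0^2$ and Lemma 2 applies. In both cases,
$$\lambda\,\mathbb E[|\mathcal I_\lambda|;\mathcal E]\lesssim\lambda^{-1}w_0^{-m}.\tag{10}$$

**Step 5: summation.** Fix $\lambda_0\in[T^{-1/2},1]$. Rounds with $\Gamma_t\le\lambda_0$ contribute at most $3T\lambda_0$ to the sum of (7). On $\mathcal E$, the other rounds fall into $O(\ell)$ levels $\lambda=2^j\lambda_0\le8L$ with $j\ge1$.

For (a), take $\tau=0$. Then (10) gives
$$\mathbb ER_T\lesssim T\lambda_0+\lambda_0^{-1-m/\nu}.$$
The choice $\lambda_0=T^{-\nu/(2\nu+m)}$ makes both terms $T^{\theta_+}$.

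For (b), take $\lambda_0=\tau^2$. We must also count the rounds with $h_t>\lambda/\tau$. By (ii) and Lemma 3 applied to $f^1$, their expected contribution at level $\lambda$ is
$$\lesssim T\lambda\,(\tau^2/\lambda+T^{-4})\lesssim T\tau^2 .$$
Since $w_0\ge\tau^{1/(\nu-1)}$, we obtain
$$\mathbb ER_T\lesssim T\tau^2+\tau^{-2-m/(\nu-1)}.$$
The choice $\tau=T^{-(\nu-1)/(4\nu-4+m)}$ satisfies $\tau^2\ge T^{-1/2}$ and makes both terms $T^{\theta_-}$. □

## C Lower Bounds

### C.1 Common Reduction

Choose an interior point $\xi_K$ of $\mathcal X$. Set $\xi_i=\xi_K+b\mathbf e_i$ for $i\le m$ and $\xi_i=\xi_K$ otherwise, with $b>0$ small enough that all these points are interior. Put $\xi(s)=\sum_is_i\xi_i$.

In each case we specify a smooth function $f^\circ$. We work on the event $\mathcal O$ that $e=f-f^\circ$ has Hölder norm below a small constant $\eta$. By (G1) and (G2), $p_0=\Pr(\mathcal O)>0$.

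We will show that, on $\mathcal O$, the function $F_s$ has a maximizer $x_f(s)$ such that $x_f-\xi$ is $C\eta$-Lipschitz and
$$F_s(x_f(s))-F_s(x)\ge\tfrac14|x-x_f(s)|^2\qquad(x\in\mathcal X).\tag{11}$$
For small $\eta$, the map $x_f$ is then bi-Lipschitz in $(s_1,\dots,s_m)$ when $s_{m+1},\dots,s_{K-1}$ are fixed. Fubini's theorem gives, on $\mathcal O$ and for all $y$ and $w$,
$$\Pr\big(|x_f(s_t)-y|\le2w\ \big|\ f,\text{ the past}\big)\le Cw^m.\tag{12}$$

For a level $\lambda$ and $0<\zeta\le1/4$, let
$$\mathcal D_t=\mathcal O\cap\{R_{t-1}\le T\lambda,\ r_t\le\zeta\lambda\}.$$
It suffices to prove that, for all $B\ge1$ and $t\le T$,
$$\Pr(\mathcal D_t)\le C/B+C\sqrt{\zeta B}.\tag{13}$$
Indeed, choose $B$ and then $\zeta$ so that the right side is at most $p_0/4$. On $\mathcal O\cap\{R_T\le\zeta T\lambda/2\}$, at least $T/2$ of the events $\mathcal D_t$ occur. By Markov's inequality, this has probability at most $p_0/2$. Hence
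$$\Pr(R_T>\zeta T\lambda/2)\ge p_0/2.\tag{14}$$

Fix a smooth $\chi:\mathbb R^{d+d'}\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. We take $T$ large enough that the widths $w$ below are smaller than $1$ and than all distances between contexts.

### C.2 Proof of Theorem 2(a)

**A flat face.** We choose a convex set $E\subseteq\mathcal U$ of dimension $d_0\in[1,d]$, a relative interior point $\bar q$ of $E$, and a vector $v^\circ$.

- If $\mathcal U$ is a polytope, let $E$ be an edge, and let $v^\circ$ be minimized over $\mathcal U$ exactly on $E$.
- Otherwise, let $J$ consist of the $\min\{n,d+1\}$ most likely contexts. Take $E=\{q\in\mathcal U:\operatorname{supp}q\subseteq J\}$, $\bar q=P(\cdot\mid J)$ and $v^\circ=1_{\mathcal C\setminus J}$. Since $\varepsilon>\varepsilon_*$, the point $\bar q$ is relatively interior and $d_0=|J|-1$.

Let the rows of $A\in\mathbb R^{d_0\times n}$ be an orthonormal basis of the directions of $E$. Then $A\mathbf 1=Av^\circ=0$. Restricting the minimum in $\rho$ to $E$ gives, for some $b_0>0$,
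$$\rho(v)\le\bar q\cdot v-2b_0|Av|\qquad(v\in\mathbb R^n).\tag{15}$$
Equality holds if $Av=0$ and $v$ is near $v^\circ$ modulo constants. For a polytope, this is because the vertices outside $E$ remain suboptimal. In the other case, $v$ equals its smallest coordinate throughout $J$.

**The instance.** Let $\Pi$ now select the first $d_0$ coordinates. Put $W=A^\top-\mathbf 1\bar q^\top A^\top$, so that $AW=I$ and $\bar q^\top W=0$. Define $\mathcal O$ using the $C^2$ norm and
$$f_i^\circ(x,\cdot)=v^\circ+W\Pi(x-\xi_i)-\tfrac12|x-\xi_i|^2\mathbf 1 .$$
For $\mu\in\mathbb R^{d_0}$, let $\mathcal L(x)=(\bar q+A^\top\mu)\cdot f_s(x)$. With $x=\xi(s)+u$, the equations $\nabla\mathcal L(x)=0$ and $Af_s(x)=0$ read
$$-u+\Pi^\top\mu=-De_s(x)^\top(\bar q+A^\top\mu),\qquad\Pi u=-Ae_s(x).$$
The left side is an invertible linear map of $(u,\mu)$. For $(u,\mu)$ in a fixed small ball, the right side is bounded by $C\eta$ and is $C\eta$-Lipschitz in $(s,u,\mu)$. The contraction principle gives a solution of size at most $C\eta$ that is $C\eta$-Lipschitz in $s$. Put $x_f(s)=\xi(s)+u$.

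For small $\eta$, we have $|\mu|\le b_0$ and $\nabla^2\mathcal L\preceq-I/2$ on $\mathcal X$. Equality in (15) gives $F_s(x_f(s))=\mathcal L(x_f(s))$. Therefore
$$F_s(x)\le\mathcal L(x)-b_0|Af_s(x)|\le F_s(x_f(s))-\tfrac14|x-x_f(s)|^2-b_0|Af_s(x)|.\tag{16}$$
In particular, (11) holds.

**Proof of (13).** Put $w=T^{-1/(2\nu+m)}$ and $\lambda=w^\nu$. Let $\Xi_t$ count the rounds $j<t$ with $|x_j-x_f(s_t)|\le2w$. By (12), $\mathbb E[\Xi_t;\mathcal O]\le CTw^m=C\lambda^{-2}$. So $\Pr(\mathcal O,\ \Xi_t>B\lambda^{-2})\le C/B$.

Let $Y$ be the first coordinate of $Af_{s_t}(x_t)$. Given the history, $s_t$ and $x_t$, it is Gaussian with some variance $v_t$. Choose $c_0$ with $A_{1c_0}\ne0$, and apply (1) with
$$\phi_i(x,c)=\chi\big((x-x_t,c-c_0)/w\big)\qquad(i\in[K]).$$
On $\mathcal D_t\cap\{\Xi_t\le B\lambda^{-2}\}$, (16) gives $|x_t-x_f(s_t)|\le w$ and $|Y|\le\zeta\lambda/b_0$. At most $\Xi_t$ past queries then lie in the support of $\phi$. By (1) and (G2), $v_t\ge\lambda^2/(CB)$.

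On this event we thus have $v_t>0$ and $|Y|\le C\sqrt{\zeta Bv_t}$. By the bound on a Gaussian density, this has probability at most $C\sqrt{\zeta B}$. This proves (13). Since $T\lambda=T^{\theta_+}$, (14) completes the proof. □

### C.3 Proof of Theorem 2(b)

As in Rusmevichientong & Tsitsiklis (2010), information in a transverse direction must be paid for with regret. Here it must be obtained separately along an $m$-dimensional set.

**A smooth point of $\rho$.** If $\mathcal U=\{P\}$, take $v^\circ=0$. Otherwise, the vertices of the simplex lie outside $\mathcal U$. On the segment from $P$ to a vertex, there is then a positive vector $q^\circ$ with $D_\varphi(q^\circ)=\varepsilon$. Put $v^\circ=-\nabla D_\varphi(q^\circ)$.

The optimality conditions
$$v+\mu\nabla D_\varphi(q)=\mu'\mathbf 1,\qquad D_\varphi(q)=\varepsilon,\qquad \mathbf 1\cdot q=1$$
hold for $v^\circ$ at $(q,\mu,\mu')=(q^\circ,1,0)$. Their Jacobian there is invertible. Indeed, $\nabla^2D_\varphi\succ0$, and $\nabla D_\varphi(q^\circ)$ is not a multiple of $\mathbf 1$ because $q^\circ$ does not minimize $D_\varphi$. By the implicit function theorem, $\rho$ is smooth near $v^\circ$.

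**The instance.** Here $m=K-1<d$. Fix a noninteger $\alpha\in(1,\nu-1)$. Define $\mathcal O$ using the $C^{\alpha+1}$ norm and
$$f_i^\circ(x,\cdot)=v^\circ-\tfrac12|x-\xi_i|^2\mathbf 1 .$$
Write $s=(u,1-\sum_lu_l)$ with $u\in\mathbb R^m$. On $\mathcal O$,
$$\nabla F_s(x)=\xi(s)-x+\Theta(u,x),\qquad\Theta(u,x)=\nabla_x\,\rho(v^\circ+e_s(x)).$$
For small $\eta$, this formula defines $\Theta$ for $x\in\mathcal Q$ and $u$ in a fixed large ball, with $\|\Theta\|_{C^\alpha}\le C\eta$. The contraction principle gives an interior critical point $x_f(s)$, and $x_f-\xi$ is $C\eta$-Lipschitz. The Hessian of $F_s$ lies between $-3I/2$ and $-I/2$. This proves (11), and also
$$|\nabla F_{s_t}(x_t)|\le3\sqrt{r_t}.\tag{17}$$

For $x\in\mathcal Q$, let $u(x)$ be the unique solution in that ball of the contraction equation $bu=(x-\xi_K-\Theta(u,x))_{1:m}$. Define
$$G(x)=\big(x-\xi_K-\Theta(u(x),x)\big)_d .$$
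Implicit differentiation gives $\|G\|_{C^\alpha}\le C$ and $\partial_dG\ge1/2$ for small $\eta$. Since $d>m$, we have $G(x_f(s))=0$ for every $s\in\Lambda$. Hence (11) yields
$$|G(x_j)|\le C\sqrt{r_j}\qquad\text{for every round }j.\tag{18}$$

**Proof of (13).** Put $w=T^{-1/(2\nu-2+2\alpha+m)}$ and $\lambda=w^{2\nu-2}$, so that $\lambda\le w^{2\alpha}$. Define
$$\Xi_t=\sum_{j<t}(r_j+w^{2\alpha})\,1\{|x_j-x_f(s_t)|\le2w\}.$$
By (12),
$$\mathbb E[\Xi_t;\ \mathcal O,\ R_{t-1}\le T\lambda]\le CTw^{m+2\alpha}=C/\lambda .$$
So $\Pr(\mathcal D_t,\ \Xi_t>B/\lambda)\le C/B$.

Condition on the history, $s_t$, $x_t$ and the exact values $f(x_t,\cdot)$. This determines a worst-case distribution $q_t$ at $x_t$. The variable $Y=q_t\cdot\partial_df_{s_t}(x_t)$ is then Gaussian with some variance $v_t$. On $\mathcal O$ it equals $\partial_dF_{s_t}(x_t)$.

Now work on $\mathcal D_t\cap\{\Xi_t\le B/\lambda\}$. Let $p$ be the Taylor polynomial of $G-G(x_t)$ at $x_t$, of degree $\lfloor\alpha\rfloor$. Set
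$$\phi_i(x,c)=p(x)\sum_{c'\in\mathcal C}\chi\big((x-x_t,c-c')/w\big)\qquad(i\in[K]).$$
This function depends on $f$. That is allowed, because (1) holds for all $\phi$ simultaneously. It has three properties:

- It vanishes at $(x_t,c)$ for every $c$, and the functional defining $Y$ maps it to $\partial_dG(x_t)\ge1/2$.
- The polynomial $y\mapsto p(x_t+wy)/w$ has bounded coefficients. By (G2), $\|\phi\|^2_{\mathcal H}\le Cw^{2-2\nu}=C/\lambda$.
- If $\phi(x_j,c_j)\neq0$, then $|x_j-x_t|\le w$, and so $|x_j-x_f(s_t)|\le2w$ by (11). For such $j$, (18) and Taylor's theorem give $|\phi(x_j,c_j)|^2\le C(r_j+r_t+w^{2\alpha})$. Since $r_t\le w^{2\alpha}$, these terms sum to at most $C\Xi_t\le CB/\lambda$.

By (G4), $v_t\ge\lambda/(CB)$. By (17), $|Y|\le3\sqrt{\zeta\lambda}\le C\sqrt{\zeta Bv_t}$. The bound on a Gaussian density now gives (13).

Finally, (14) applies with
$$T\lambda=T^{(2\alpha+m)/(2\nu-2+2\alpha+m)}.$$
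This exponent tends to $\theta_-$ as $\alpha\uparrow\nu-1$. Choosing $\alpha$ so that it exceeds $\theta$ completes the proof. □
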